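\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\dfz}{\triangleq}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{A Dichotomy for Patterns of Discord in Social Learning over Weak Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When agents combine log-beliefs over a weakly-connected graph, each receiving agent settles on one hypothesis, and different agents can settle on different ones. We ask {\em which patterns of disagreement a given graph can support}. That is, given the statistical models of the sending sub-networks and one opinion for each receiving agent, do some combination weights produce these opinions? Almost every model falls into one of two classes. In the first, no mixture of the senders produces a tie among three best hypotheses. The attainable opinions then form a tree, and we characterize the possible patterns by a path condition that can be checked in linear time. Every possible pattern can be learned at an exponential rate bounded below independently of the graph. This class contains the structured Gaussian models, with any number of senders and hypotheses. In the second class, some positive mixture of the senders produces a three-way tie. For {\em every} fixed model in this class, recognizing the possible patterns is as hard as deciding the existential theory of the reals, even if all links between receiving agents are bidirectional. Moreover, some possible patterns can only be learned at a rate that is doubly exponentially small in the number of agents. For three Gaussian senders in the plane, the two classes correspond to means forming an obtuse and an acute triangle.
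\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{ver} a weak graph, a few {\em sending} sub-networks broadcast to a population of {\em receiving} agents and hear nothing in return~\cite{YingSayed,Salami}. Matta, Bordignon, Santos, and Sayed~\cite{MBSS} determined what the receivers learn when log-beliefs are combined linearly. Each receiver becomes certain of the hypothesis that minimizes a weighted average of the senders' Kullback-Leibler (KL) divergences. Since the weights vary from one receiver to another, the population can end in {\em discord}. It can even contain opinions that no sender holds.

That result maps a combination matrix to a pattern of opinions. The present work studies the range of this map when the graph is fixed. Suppose we know who listens to whom and what each agent has come to believe, but not how much anyone trusts anyone else. Can the graph account for the opinions? For an observer, this is a consistency test for a topology that uses no numerical beliefs. For a designer, it asks which divisions of a population can be brought about by adjusting trust alone.

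\subsection{Related Work}
Log-belief combination over strongly-connected graphs was analyzed in~\cite{Nedic,Lalitha}. The extension to weak graphs in~\cite{MBSS} gives examples of discord and shows when the aggregate influence of each sender can be computed from the decay rates of the beliefs. Other methods for inferring a network also use real-valued beliefs or opinions~\cite{Wai,Shumovskaia}. Algorithms and hardness results for learning a network from discrete opinion updates under threshold dynamics appear in~\cite{Chistikov}.

The closest question was studied by Salami, Ying, and Sayed~\cite{SalamiControl}, who characterized the attainable limiting beliefs under {\em linear} belief combination. There the target specifies the influence of every sender on every receiver, so the conditions on the weights are linear and decouple across agents. In our setting an opinion only confines these influences to a polytope, and the weights and influences must be found jointly.

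The same averaging equations underlie harmonic label propagation~\cite{Zhu} and random-walk segmentation~\cite{Grady}. With two labels, the maximum principle connects every node to a seed of its own label. Cheng and Zhang~\cite{ChengZhang} showed that this connectedness can fail with more labels. The edge orientations induced by a scalar harmonic function under some choice of conductances are described in~\cite{AbramsKenyon}, and vector-valued harmonic embeddings characterize vertex connectivity~\cite{LLW,CheriyanReif}. We are not aware of an earlier classification of the labelings that can be obtained by choosing the weights.

Our hardness proof starts from the theorem of Mn\"ev~\cite{Mnev} on line arrangements; see also~\cite{Shor,Matousek}. Doubly exponential precision requirements for point configurations were found in~\cite{GPS}, and we borrow the idea of repeated squaring from that line of work.

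\subsection{Main Results}
The statistical model enters through a matrix $D$ of KL divergences. We show that almost every $D$ either is {\em tree-like} or has a {\em junction}, according to whether three hypotheses can tie for best (Lemma~\ref{lem:generic}).

For tree-like models, Theorem~\ref{th:tree} describes all possible patterns on all graphs: the maximum principle is the only obstruction. The theorem also supplies weights under which every agent learns its prescribed opinion at a rate bounded below in terms of $D$ alone.

For every model with a junction, Theorem~\ref{th:junction} shows that the same question is $\ER$-hard. Here $\ER$ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals; it contains NP. The theorem also gives an unconditional separation between the two classes. On graphs with $n$ receivers, the best learning rate of a possible pattern satisfies
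\begin{equation}
\boxed{
\begin{array}{ll}
\textnormal{tree-like:} & \textnormal{rate}\geq \rho_0>0 \textnormal{ for every possible pattern},\\
\textnormal{junction:} & \textnormal{rate}\leq 2^{-2^{\Omega(n)}} \textnormal{ for some possible patterns}.
\end{array}}
\end{equation}
The key step is to show that three mutually adjacent agents can enforce a quadratic inequality on their surroundings, although only their opinions are prescribed.

{\em Notation}. Random quantities are in bold. The probability simplex in $\mathbb{R}^S$ is $\Delta$, with vertices $e_1,\ldots,e_S$. A convex combination is {\em strict} if all its coefficients are positive. We write $\ell\to k$ when $k$ listens to $\ell$. Paths follow these arrows and include their endpoints.

\section{Background}

\subsection{Social Learning Algorithm}
Let $\Theta=\{1,\ldots,H\}$, with $H\geq2$, be the set of hypotheses. Agent $k$ observes data $\bm{\xi}_{k,i}$, independent and identically distributed over time $i$, and has likelihoods $L_k(\cdot|\theta)$. Starting from positive beliefs, the agents iterate
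\begin{equation}
\bm{\psi}_{k,i}(\theta)\propto\bm{\mu}_{k,i-1}(\theta)L_k(\bm{\xi}_{k,i}|\theta),
\qquad
\bm{\mu}_{k,i}(\theta)\propto\prod_{\ell}\bm{\psi}_{\ell,i}(\theta)^{a_{\ell k}}.
\end{equation}
The weight $a_{\ell k}$ is positive if $\ell\to k$ and zero otherwise, and $\sum_\ell a_{\ell k}=1$.

\subsection{Weak Graphs and Limiting Beliefs}
There are $S$ sending sub-networks. Each is strongly connected, has a self-loop, and is entered by no link. The other $n$ agents form the set $\cR$ of receivers. As in the topology learning part of~\cite{MBSS}, the agents of sending sub-network $s$ share a data distribution $f^{(s)}$ and likelihoods $L^{(s)}(\theta)$. The $H\times S$ matrix $D=[d_{\theta s}]$ collects the divergences, assumed finite, and each of its rows defines a linear function:
\begin{equation}
d_{\theta s}\dfz D_{\rm KL}[f^{(s)}\|L^{(s)}(\theta)],
\qquad
d_\theta(x)\dfz\sum_{s=1}^S d_{\theta s}\,x(s).
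\end{equation}
A {\em minimizer at} $x\in\Delta$ is a hypothesis with the smallest value of $d_\theta(x)$.

\begin{assumption}[Senders' Opinions and Reachability]
\label{as:basic}
For each $s$ there is a unique minimizer at $e_s$, denoted by $c(s)$. Every receiver can be reached from at least one sending sub-network.~\hfill$\square$
\end{assumption}

Contract each sending sub-network to a single node $s$, called a {\em sender}, and add up the weights of parallel links. The aggregate-weight vectors $x_k\in\Delta$ of~\cite{MBSS} are the unique solution of
\begin{equation}
\boxed{x_k=\sum_{\ell\to k}a_{\ell k}\,x_\ell\quad(k\in\cR),\qquad x_s=e_s\quad(s=1,\ldots,S)}
\label{eq:harm}
\end{equation}
Indeed, in the block notation of that paper, (\ref{eq:harm}) follows by summing the rows of $W=A_{\mathcal{SR}}+WA_{\cR}$ over each sending sub-network. Uniqueness holds because reachability makes the spectral radius of $A_{\cR}$ less than one.

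We use Theorem~1 of~\cite{MBSS}: if $\theta_k^\star$ is the unique minimizer at $x_k$, then almost surely
\begin{equation}
\bm{\mu}_{k,i}(\theta^\star_k)\to1,
\qquad
\frac1i\log\bm{\mu}_{k,i}(\theta)\to d_{\theta_k^\star}(x_k)-d_\theta(x_k).
\label{eq:limit}
\end{equation}
That paper takes every receiver to be reachable from every sender, but its proof of~(\ref{eq:limit}) needs only the reachability in Assumption~\ref{as:basic}. Our hard instances satisfy the stronger requirement.

Deleting a receiver's self-loop and renormalizing its other weights leaves the solution of~(\ref{eq:harm}) unchanged. We therefore work with the contracted graph $G$ without self-loops, and denote its set of links by $\cE$. Weights on $G$ are {\em admissible} if they are positive on $\cE$ and sum to one at each receiver. All admissible weights arise from combination matrices on the original graph.

\section{Patterns of Discord}
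A {\em pattern} is a map $c:\cR\to\Theta$. It is extended to the senders by Assumption~\ref{as:basic}, and $c(k)$ is called the {\em opinion} of $k$. Define the margin of $\theta$ at $x$ and a constant $\Lambda$ by
\begin{equation}
m_\theta(x)\dfz\min_{\theta'\neq\theta}d_{\theta'}(x)-d_\theta(x),
\qquad
\Lambda\dfz\max_{\theta,\theta'}\sum_{s=1}^S|d_{\theta s}-d_{\theta's}|.
\end{equation}
Each $m_\theta$ is $\Lambda$-Lipschitz in the maximum norm, and $|d_\theta-d_{\theta'}|\leq\Lambda$ on $\Delta$.

\begin{definition}[Realizable Pattern]
Admissible weights {\em realize} $c$ if their {\em rate}
\begin{equation}
\boxed{\rho\dfz\min_{k\in\cR}m_{c(k)}(x_k)}
\end{equation}
is positive. The pattern is {\em realizable} on $G$ if such weights exist.~\hfill$\square$
\end{definition}

By~(\ref{eq:limit}), in a realization we have $\max_{k\in\cR}[1-\bm{\mu}_{k,i}(c(k))]=e^{-\rho i+o(i)}$ almost surely. Throughout, $D$ is fixed and the input is the pair $(G,c)$.

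\begin{definition}[Two Classes of Models]
The matrix $D$ is {\em tree-like} if no point of $\Delta$ has more than two minimizers. It has a {\em junction} if some $x^\circ\in\Delta$ with positive entries has exactly three minimizers $\alpha,\beta,\gamma$, and the functions $d_\beta-d_\alpha$ and $d_\gamma-d_\alpha$ are linearly independent.~\hfill$\square$
\end{definition}

\begin{lemma}[Almost Every Model Is Covered]
\label{lem:generic}
Lebesgue-almost every $D\in\mathbb{R}_+^{H\times S}$ has a unique minimizer at each $e_s$, and either is tree-like or has a junction.
\end{lemma}
\begin{IEEEproof}
For almost every $D$ the following holds. For every $I\subseteq\Theta$ with $|I|\geq2$, every $\alpha\in I$, and every nonempty set $F$ of senders, the matrix $[d_{\theta s}-d_{\alpha s}]$ with $\theta\in I\setminus\{\alpha\}$ and $s\in F$ has full rank. The case $|I|=2$, $|F|=1$ gives the first claim.

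Suppose that some $x$, with support $F$, has a set $I$ of at least three minimizers. Choose distinct $\alpha,\beta,\gamma\in I$. The above matrix annihilates the restriction of $x$ to $F$, so it must have full {\em row} rank. Hence there is a vector $v$, equal to one outside $F$, such that $d_\theta(v)-d_\alpha(v)$ is zero for $\theta\in\{\beta,\gamma\}$ and one for $\theta\in I\setminus\{\alpha,\beta,\gamma\}$. For small $\epsilon>0$, normalizing $x+\epsilon v$ gives the required $x^\circ$.
\end{IEEEproof}

In particular, the alternative holds with probability one in the diversity model of~\cite{MBSS}, where the entries of $D$ are jointly absolutely continuous.

\section{Which Patterns Are Realizable?}

\subsection{Tree-Like Models}
The {\em cell} $\Delta_\theta$ is the compact convex set of points of $\Delta$ at which $\theta$ is a minimizer. Let $\cT$ be the graph whose vertices are the hypotheses with nonempty cells, two of them being adjacent when their cells meet.

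\begin{lemma}[Tree of Opinions]
\label{lem:tree}
If $D$ is tree-like, then $\cT$ is a tree. For an edge $\theta\theta'$, let $\cT(\theta|\theta')$ be the component containing $\theta$ after this edge is removed. The union of the cells of this component is
\begin{equation}
P(\theta|\theta')\dfz\{x\in\Delta:d_\theta(x)\leq d_{\theta'}(x)\}.
\end{equation}
If the minimizer at $x$ is unique, it belongs to $\cT(\theta|\theta')$ if, and only if, $d_\theta(x)<d_{\theta'}(x)$.
\end{lemma}
\begin{IEEEproof}
The cells form a finite closed cover of the connected set $\Delta$, so $\cT$ is connected. Fix an edge $\theta\theta'$ and let $Z=\{x\in\Delta:d_\theta(x)=d_{\theta'}(x)\}$. On $\Delta_\theta\cap\Delta_{\theta'}$ all other hypotheses are strictly worse. This nonempty set is therefore both open and closed in the convex set $Z$, and so it equals $Z$.

Every other cell misses $Z$ and, being convex, lies in $\{d_\theta<d_{\theta'}\}$ or in $\{d_\theta>d_{\theta'}\}$. Group the cells of the first kind with $\theta$ and those of the second kind with $\theta'$. The only edge between the groups is $\theta\theta'$. Thus every edge is a bridge, and the groups are the two components. The remaining claims follow because every point of $Z$ has both $\theta$ and $\theta'$ as minimizers.
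\end{IEEEproof}

We call the sets $\cT(\theta|\theta')$ the {\em branches} of $\cT$. Each edge gives two branches.

\begin{theorem}[Realizable Patterns under Tree-Like Models]
\label{th:tree}
Let $D$ be tree-like. There are constants $\rho_0,\kappa>0$, depending only on $D$, such that the following are equivalent for every graph $G$ and pattern $c$ under Assumption~\ref{as:basic}.
\begin{enumerate}
\item[$i)$] The pattern is realizable.
\item[$ii)$] All opinions are vertices of $\cT$. Moreover, for every branch $B$, each receiver with opinion in $B$ is reached from a sender by a path along which all opinions are in $B$.
\item[$iii)$] The pattern is realized with rate at least $\rho_0$ by weights that are at least $\kappa n^{-4}$ on every link of $G$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:tree}.
\end{IEEEproof}

Condition $ii)$ requires one graph search per branch, hence $O(H(n+S+|\cE|))$ operations. It involves $D$ only through the tree and the senders' opinions.

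\begin{corollary}[Structured Gaussian Models]
\label{cor:gauss}
Let all senders use unit-variance Gaussian likelihoods with means $\mathsf{m}_1<\cdots<\mathsf{m}_H$, and let each $f^{(s)}$ be one of these distributions. A pattern is realizable if, and only if, every receiver $k$ is reached from some sender by a path with all opinions at most $c(k)$, and from some sender by a path with all opinions at least $c(k)$.
\end{corollary}
\begin{IEEEproof}
Up to a term independent of $\theta$, we have $d_\theta(x)=\frac12(\mathsf{m}_\theta-\sum_s x(s)\mathsf{m}_{c(s)})^2$. A real number has at most two nearest means. So $D$ is tree-like, and $\cT$ is the path of consecutive hypotheses from $\min_s c(s)$ to $\max_s c(s)$. Its branches are its proper initial and final segments.
\end{IEEEproof}

\begin{remark}[Where the Middle Opinion Can Occur]
In the canonical example of~\cite{MBSS}, two senders promote hypotheses $1$ and $3$, and hypothesis $2$ lies between them. Corollary~\ref{cor:gauss} gives all outcomes of that example. Each agent with an extreme opinion needs a path of like-minded agents from the corresponding sender. Each agent with opinion $2$ needs a path from the first sender that avoids opinion $3$, and a path from the second that avoids opinion $1$. There are no other restrictions.~\hfill$\square$
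\end{remark}

\subsection{Models with a Junction}
The simplest junction has $H=S=3$, with $d_{\theta s}=0$ for $\theta=s$ and $d_{\theta s}=1$ otherwise. Each receiver then follows its most influential sender. An agent that averages two neighbors at $(0.55,0.05,0.4)$ and $(0.05,0.55,0.4)$ follows sender $3$, although neither neighbor does. This is the kind of disconnection observed in~\cite{ChengZhang}. Whether it can occur depends on where the neighbors lie inside their cells. The next theorem shows that such constraints can encode arbitrary problems in $\ER$.

\begin{theorem}[Realizable Patterns under Models with a Junction]
\label{th:junction}
Fix any $D$ with a junction.
\begin{enumerate}
\item[$i)$] Deciding whether a pattern is realizable on a graph is $\ER$-hard. If $D$ is rational, the problem is $\ER$-complete.
\item[$ii)$] There is $\kappa'>0$ such that, for every sufficiently large $n$, some graph with $n$ receivers and $O(n)$ links carries a realizable pattern all of whose realizations satisfy
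\begin{equation}
\boxed{\rho\leq2^{-2^{\kappa' n}}}
\label{eq:slow}
\end{equation}
\end{enumerate}
Both statements hold when the receivers have only three opinions, form a single connected sub-network with bidirectional links, and are reachable from every sender.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:junction}.
\end{IEEEproof}

\begin{remark}[Sharpness]
For rational $D$, the bound~(\ref{eq:slow}) is optimal for graphs with $O(n)$ links, up to the value of $\kappa'$. A nonempty semialgebraic set defined by quadratic polynomials in $N$ variables, with integer coefficients of bounded size, contains a point of norm at most $2^{2^{O(N)}}$; see the refined form of Theorem~3.4 in~\cite{Matousek}. Apply this to admissibility, Eq.~(\ref{eq:harm}), and the conditions $y>0$ and $y\,[d_\theta(x_k)-d_{c(k)}(x_k)]\geq1$ for $\theta\neq c(k)$. It follows that every realizable pattern has a realization with $\rho\geq2^{-2^{O(|\cE|)}}$.~\hfill$\square$
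\end{remark}

\begin{remark}[Acute and Obtuse Triangles]
\label{rem:triangle}
Let $H=S=3$. Take Gaussian likelihoods in $\mathbb{R}^2$ with identity covariance and non-collinear means $\mathsf{m}_1,\mathsf{m}_2,\mathsf{m}_3$, and let sender $s$ draw its data from hypothesis $s$. The minimizers at $x$ correspond to the means nearest to $\sum_s x(s)\mathsf{m}_s$. All three tie exactly when this point is the circumcenter. Hence Theorem~\ref{th:tree} applies if the triangle of means is obtuse, and Theorem~\ref{th:junction} applies if it is acute.~\hfill$\square$
\end{remark}

\section{Learning from Rates vs. Explaining Opinions}
In~\cite{MBSS}, the vector $x_k$ is determined by the decay rates of the beliefs exactly when a certain matrix $C_k$ has rank $S$. The row space of $C_k$ is spanned by the all-ones vector and the differences of rows of $D$. At a junction, two independent differences vanish at $x^\circ$ while the all-ones vector does not. A junction therefore requires $\mathrm{rank}(C_k)\geq3$, which is the diversity needed to distinguish three senders.

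The two requirements are not equivalent. Being tree-like is an open condition, since the gap between the smallest and third smallest values of $d_\theta(x)$ has a positive minimum on $\Delta$. Thus, when $H\geq S$, almost every sufficiently small perturbation of a structured Gaussian matrix has both properties: its aggregate weights can be learned, by Theorem~3 of~\cite{MBSS}, and its patterns obey Theorem~\ref{th:tree}. Explaining opinions becomes hard only when the models differ enough to bring a three-way tie inside the simplex.

Two cases are not treated here: the null set of matrices left out by Lemma~\ref{lem:generic}, and weights restricted to come from symmetric conductances.

\appendices

\section{Proof of Theorem~\ref{th:tree}}
\label{app:tree}
Clearly $iii)$ implies $i)$.

\subsection{From $i)$ to $ii)$}
This is the maximum principle. In a realization all opinions have nonempty cells. Fix a branch $B=\cT(\theta|\theta')$ and put $f_\ell=d_{\theta'}(x_\ell)-d_\theta(x_\ell)$. By Lemma~\ref{lem:tree}, $f_\ell>0$ exactly when $c(\ell)\in B$.

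Let $c(k)\in B$, and let $U$ be the set of nodes from which $k$ is reached by a path with $f>0$ throughout. Suppose $U$ contains no sender. Every in-neighbor of a node of $U$ lies in $U$ or has $f\leq0$. By~(\ref{eq:harm}), the set of maximizers of $f$ on $U$ then contains all its in-neighbors. No sender reaches this set, contrary to Assumption~\ref{as:basic}.

\subsection{From $ii)$ to $iii)$}
{\em Step 1: A point between two branches.} Let $\theta_1\neq\theta_2$ be neighbors of $\theta$ in $\cT$, and write $P_j=P(\theta_j|\theta)$. These sets are disjoint, because the two branches are disjoint and no edge joins them. Hence $d_{\theta_1}\leq d_\theta<d_{\theta_2}$ on $P_1$, and $d_{\theta_2}\leq d_\theta<d_{\theta_1}$ on $P_2$. For $y\in P_1$ and $y'\in P_2$ there is thus a unique $\lambda=\lambda(y,y')\in(0,1)$, depending continuously on $(y,y')$, such that $d_{\theta_1}=d_{\theta_2}$ at
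\begin{equation}
\Phi(y,y')\dfz(1-\lambda)y+\lambda y'.
\end{equation}
This point lies in neither $P_1$ nor $P_2$. If $\theta_3$ is another neighbor of $\theta$, then $d_\theta<d_{\theta_3}$ at $y$ and at $y'$, hence also at $\Phi$. By Lemma~\ref{lem:tree}, $\Phi$ lies in no cell other than $\Delta_\theta$. By compactness there is $\rho_0>0$, depending only on $D$, such that in all cases
\begin{equation}
m_\theta(\Phi(y,y'))\geq2\rho_0,\qquad m_{c(s)}(e_s)\geq2\rho_0\quad(s=1,\ldots,S).
\label{eq:rho0}
\end{equation}

{\em Step 2: Choice of links.} Consider the subgraph formed by the links whose endpoints have equal opinions. Call a strongly connected component of this subgraph a {\em core} if it is not a sender and no link of the subgraph enters it. Within the subgraph, every receiver is reachable from a sender or from a core.

Let $K$ be a core with opinion $\theta$. By reachability, some link $\ell_1\to k_1$ of $G$ enters $K$. Since $c(\ell_1)\neq\theta$, we have $c(\ell_1)\in\cT(\theta_1|\theta)$ for a neighbor $\theta_1$ of $\theta$. Apply $ii)$ to the branch $\cT(\theta|\theta_1)$ and an agent of $K$. The resulting path enters $K$ through a link $\ell_2\to k_2$, with $c(\ell_2)\in\cT(\theta_2|\theta)$ for a neighbor $\theta_2\neq\theta_1$.

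Concatenate simple paths in $K$ from $k_1$ to $k_2$ and back. This gives a closed walk with at most $2n$ links, which has no links if $k_1=k_2$. Let $K^\circ$ be its set of nodes. Call the links of these walks {\em strong}, counting them with multiplicity. Next choose a directed forest in the subgraph, rooted at the senders and at the nodes of the sets $K^\circ$, that gives every other receiver one parent. Call its links strong as well.

{\em Step 3: A continuous map.} Put $\epsilon=\rho_0^2/(16\Lambda^2n)\leq1$ and $\mathcal{Y}=\prod_{k\in\cR}\Delta_{c(k)}$. Given $y\in\mathcal{Y}$, set $y_s=e_s$. For each core define $\lambda_K=\lambda(y_{\ell_1},y_{\ell_2})$ and $\Phi_K=\Phi(y_{\ell_1},y_{\ell_2})$.

Give every link the coefficient $b_{\ell k}=\epsilon^2/|\cE|$. For each core, add $\epsilon(1-\lambda_K)$ to $b_{\ell_1k_1}$ and $\epsilon\lambda_K$ to $b_{\ell_2k_2}$. Define $w=w(y)$ by $w_s=e_s$ and
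\begin{equation}
\sum_{\ell\to k\ \mathrm{strong}}(w_\ell-w_k)+\sum_{\ell\to k}b_{\ell k}(y_\ell-w_k)=0,\qquad k\in\cR.
\label{eq:aux}
\end{equation}
This system is strictly diagonally dominant. Its unique solution is continuous in $y$, and each $w_k$ is a convex combination of the points $y_\ell$ and $e_s$. In particular $w_k\in\Delta$.

We claim that $m_{c(k)}(w_k)\geq\rho_0$ for all $k\in\cR$. Work in one coordinate at a time, so that all values lie in $[0,1]$. Sum~(\ref{eq:aux}) over $k\in K^\circ$. The strong terms cancel around the closed walk, and the coefficients $\epsilon^2/|\cE|$ total at most $\epsilon^2$. Dividing by $\epsilon$ gives
\begin{equation}
|(1-\lambda_K)w_{k_1}+\lambda_Kw_{k_2}-\Phi_K|\leq\epsilon.
\end{equation}
Multiplying~(\ref{eq:aux}) by $w_k$ before summing gives
\begin{equation}
\frac12\sum_{\ell\to k\ \mathrm{in\ the\ walk}}(w_\ell-w_k)^2
=\sum_{k\in K^\circ}\sum_{\ell\to k}b_{\ell k}\,w_k(y_\ell-w_k)\leq\epsilon+\epsilon^2\leq2\epsilon.
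\end{equation}
Any two nodes of $K^\circ$ are joined by at most $n$ links of the walk. By the Cauchy--Schwarz inequality, their values differ by at most $2\sqrt{n\epsilon}$. At a non-root node $k$ of the forest, (\ref{eq:aux}) shows that $w_k$ differs from the value at its parent by at most $\sum_\ell b_{\ell k}$. These differences total at most $\epsilon^2$ along any path of the forest.

Consequently, in the maximum norm, every $w_k$ is within
\begin{equation}
\epsilon+2\sqrt{n\epsilon}+\epsilon^2\leq4\sqrt{n\epsilon}=\rho_0/\Lambda
\end{equation}
of a point $\Phi_K$ or $e_s$ whose minimizer is $c(k)$. The claim follows from~(\ref{eq:rho0}).

{\em Step 4: A fixed point.} By the claim, $y\mapsto w(y)$ maps the nonempty compact convex set $\mathcal{Y}$ into itself. Brouwer's theorem gives a point with $w(y)=y$. At this point, assign to each link its multiplicity as a strong link plus $b_{\ell k}$, and normalize at each receiver. These weights are admissible, and (\ref{eq:aux}) becomes~(\ref{eq:harm}). Thus $x_k=y_k$ and the rate is at least $\rho_0$.

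Each normalizing sum is at most $2+\epsilon+\epsilon^2\leq4$. Since $|\cE|\leq n(n+S)$, every weight is at least $\epsilon^2/(4|\cE|)\geq\kappa n^{-4}$, with $\kappa$ depending only on $D$.~\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:junction}}
\label{app:junction}
Let $x^\circ$ and $\alpha,\beta,\gamma$ describe the junction. In the graphs constructed below, every receiver has one of these three opinions, and {\em adjacent} receivers listen to each other. A receiver is either {\em free}, meaning that it listens to every sender, or {\em bound}, meaning that it listens to none.

\subsection{Reduction to the Plane}
Define $u=(g,h)=(d_\beta-d_\alpha,\,d_\gamma-d_\alpha)$ and write $u_k=(g_k,h_k)=u(x_k)$. In a realization, $u_k$ lies in the cone $\mathcal{C}_{c(k)}$, where
\begin{equation}
\mathcal{C}_\alpha=\{g>0,\ h>0\},\qquad
\mathcal{C}_\beta=\{g<0,\ g<h\},\qquad
\mathcal{C}_\gamma=\{h<0,\ h<g\}.
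\end{equation}
The vector of a bound agent is a strict convex combination of the vectors of its neighbors. The following converse lets us use coefficients that do not sum to one. Its first step is the usual Doob transform.

\begin{lemma}
\label{lem:lift}
Suppose we are given vectors $u_k\in\mathcal{C}_{c(k)}$ for $k\in\cR$, and coefficients $b_{\ell k}\geq0$ on adjacent pairs, such that $u_k=\sum_\ell b_{\ell k}u_\ell$ for every bound $k$. If the restriction of $[b_{\ell k}]$ to the bound agents has spectral radius less than one, then $c$ is realizable.
\end{lemma}
\begin{IEEEproof}
Set $\nu_k=1$ for free agents, and solve $\nu_k=\sum_\ell b_{\ell k}\nu_\ell$ for bound agents. The Neumann series writes $u_k$ as a nonnegative combination of the vectors of free agents, with coefficients summing to $\nu_k$. Since $u_k\neq0$, we have $\nu_k>0$. For bound $k$ put $a_{\ell k}=b_{\ell k}\nu_\ell/\nu_k$. These weights sum to one, and their restriction to the bound agents is similar to that of $[b_{\ell k}]$.

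The map $u$ has rank two and vanishes at $x^\circ$. It therefore has a linear right inverse $M$ whose values have coordinate sum zero. For small $\eta>0$, each point $x_k=x^\circ+\eta Mu_k/\nu_k$ lies in $\Delta$ and has unique minimizer $c(k)$. Let each free agent $k$ give weight $x_k(s)$ to sender $s$ and zero to the receivers. Then (\ref{eq:harm}) holds, and the matrix of weights among receivers has spectral radius less than one. The solution of~(\ref{eq:harm}) is thus continuous near these weights. A small perturbation makes them admissible and keeps all margins positive.
\end{IEEEproof}

The {\em slope} of an agent with opinion $\alpha$ or $\beta$ is $t_k=h_k/g_k$. Thus $t_k>0$ for $\alpha$-agents and $t_k<1$ for $\beta$-agents. For $\tau\in\mathbb{R}$ put
\begin{equation}
\varphi_\tau\dfz\tau g-h=(1-\tau)d_\alpha+\tau d_\beta-d_\gamma,
\end{equation}
and write $\varphi_\tau(k)$ for its value at $x_k$. In a realization with rate $\rho$,
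\begin{align}
\varphi_\tau(k)&=g_k(\tau-t_k)&&\textnormal{if }c(k)\in\{\alpha,\beta\},\\
\varphi_\tau(k)&\geq\rho>0&&\textnormal{if }c(k)=\gamma\textnormal{ and }\tau\in[0,1].
\label{eq:gammapos}
\end{align}
When applying Lemma~\ref{lem:lift}, the {\em standard vector} of slope $t\in(0,1)$ means $(1,t)\in\mathcal{C}_\alpha$ for an $\alpha$-agent and $-(1,t)\in\mathcal{C}_\beta$ for a $\beta$-agent.

\subsection{Comparing Slopes}
Let $p$ be an $\alpha$-agent and $q$ a $\beta$-agent. We use two {\em comparators} on $(p,q)$.
\begin{itemize}
\item {\em Type I} adds a bound $\gamma$-agent $w$ adjacent to $p$ and $q$.
\item {\em Type II} adds a bound $\beta$-agent $w$ adjacent to $p$ and $q$, a bound $\alpha$-agent $w'$ adjacent to $w$, and a free $\gamma$-agent $z$ adjacent to $w'$.
\end{itemize}
We call $w$ the {\em center}. The agents $w$ and $w'$ never receive further neighbors.

\begin{lemma}
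\label{lem:comp}
In a realization with rate $\rho$:
\begin{enumerate}
\item[$a)$] Type I forces $0<t_p<t_q<1$ and $t_q-t_p\geq\rho/\Lambda$.
\item[$b)$] Type II forces $t_q<t_p$ and $g_z>0$. Also, $u_w$ is a strict convex combination of $u_p,u_q,u_z$.
\end{enumerate}
Conversely, let $u_p,u_q$ be standard vectors whose slopes are in the required order. For type II, let $u_z=(\zeta,-1)$ with any $\zeta>0$. Then $u_w$ can be chosen in its cone as a nonnegative combination of $u_p,u_q$. For type II, $u_{w'}$ can also be chosen in its cone as a nonnegative combination of $u_w,u_z$.
\end{lemma}
\begin{IEEEproof}
$a)$ Suppose $t_q\leq t_p$. Since $t_p>0$ and $t_q<1$, there is $\tau\in[t_q,t_p]\cap[0,1]$. Then $\varphi_\tau\leq0$ at $p$ and $q$, hence at $w$, contradicting~(\ref{eq:gammapos}). So $0<t_p<t_q<1$. With $\tau=t_p$ we get $\rho\leq\varphi_\tau(w)\leq\varphi_\tau(q)\leq\Lambda(t_q-t_p)$.

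$b)$ The vector $u_{w'}$ has positive entries and lies between $u_w$ and $u_z$. Since $g_w<0$ and $h_z<0$, we must have $g_z>0$ and $h_w>0$. Eliminating $u_{w'}$ from the averaging equation at $w$ gives the strict convex combination. Suppose $t_p\leq t_q$ and take $\tau=t_p\in(0,1)$. Then $\varphi_\tau(p)=0$, $\varphi_\tau(q)\geq0$, and $\varphi_\tau(z)>0$, so $\varphi_\tau(w)>0$. But $\varphi_\tau(w)=\tau g_w-h_w<0$, a contradiction.

For the converse, in type I take $u_w=u_p+u_q=(0,t_p-t_q)\in\mathcal{C}_\gamma$. In type II take
\begin{equation}
u_w=u_p+(1+\delta)u_q=(-\delta,\ t_p-t_q-\delta t_q),\qquad
u_{w'}=u_w+\tfrac12(t_p-t_q)\,u_z.
\end{equation}
For small $\delta>0$ these lie in $\mathcal{C}_\beta$ and $\mathcal{C}_\alpha$, respectively.
\end{IEEEproof}

\subsection{A Triangle Enforces a Quadratic Inequality}
For increasing arguments define
\begin{equation}
\sigma(t_1,t_2,t_3)\dfz\frac{t_2-t_1}{t_3-t_2},\qquad
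Q(t_1,\ldots,t_5)\dfz\sigma(t_1,t_2,t_3)\,\sigma(t_3,t_4,t_5).
\end{equation}
The function $Q$ increases in $t_2,t_4$ and decreases in $t_1,t_3,t_5$.

Let $v_1,\ldots,v_5$ be free agents with opinions $\alpha,\beta,\beta,\alpha,\alpha$ and slopes $t_1,\ldots,t_5$. A {\em triangle} on these agents consists of three new, mutually adjacent, bound agents $p,q,r$, attached as follows.
\begin{center}
\begin{tabular}{c|c|l|l}
agent & opinion & comparator & one further neighbor\\ \hline
$p$ & $\alpha$ & type I on $(p,v_3)$ & $v_4$\\
$q$ & $\beta$ & type II on $(v_5,q)$, with free agent $z$ & $z$\\
$r$ & $\beta$ & type II on $(v_1,r)$, with free agent $z'$ & $v_2$
\end{tabular}
\end{center}
Each of $p,q,r$ has exactly four neighbors: the other two, the center of its comparator, and the agent in the last column.

\begin{lemma}
\label{lem:triangle}
In every realization with $t_1<\cdots<t_5$, we have
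\begin{equation}
\boxed{Q(t_1,\ldots,t_5)<1}
\label{eq:Q}
\end{equation}
Conversely, let $v_1,\ldots,v_5$ have standard vectors with increasing slopes satisfying~(\ref{eq:Q}). Then the new agents can be given vectors in their cones and coefficients satisfying the equations of Lemma~\ref{lem:lift}, in such a way that the positive coefficients form only one directed cycle, with product less than one.
\end{lemma}
\begin{IEEEproof}
Consider a realization. Lemma~\ref{lem:comp} gives
\begin{equation}
t_p<t_3,\qquad t_q<t_5,\qquad t_r<t_1.
\label{eq:bounds}
\end{equation}
We use the following fact three times. If a linear function is larger at a bound agent than at three of its four neighbors, then it is larger still at the fourth.

At $p$, use $\varphi_{t_4}$. It is positive at $p$, zero at $v_4$, and negative at $r$ and $v_3$. At the center of the comparator it is therefore smaller than at $p$. The remaining neighbor is $q$, so
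\begin{equation}
|g_q|(t_q-t_4)>g_p(t_4-t_p)>0.
\label{eq:one}
\end{equation}
In particular $t_q>t_4$.

At $r$, use $-\varphi_{t_2}$. It is positive at $r$, zero at $v_2$, and negative at $q$ and $v_1$. It is also negative at $z'$, by~(\ref{eq:gammapos}) and $0<t_1<t_2<1$. By Lemma~\ref{lem:comp}$b)$ it is smaller at the center than at $r$. Hence
\begin{equation}
g_p(t_p-t_2)>|g_r|(t_2-t_r)>0.
\label{eq:two}
\end{equation}

At $q$, use $-g$. It is positive at $q$ and negative at $p$, $v_5$, and $z$. Again it is smaller at the center than at $q$. Hence
\begin{equation}
|g_r|>|g_q|>0.
\label{eq:three}
\end{equation}

Multiply (\ref{eq:one})--(\ref{eq:three}). The factors $g_p,|g_q|,|g_r|$ cancel, and (\ref{eq:bounds}) yields
\begin{equation}
(t_5-t_4)(t_3-t_2)>(t_q-t_4)(t_p-t_2)>(t_4-t_p)(t_2-t_r)>(t_4-t_3)(t_2-t_1),
\end{equation}
which is~(\ref{eq:Q}).

For the converse, give $p,q,r$ standard vectors with slopes slightly smaller than $t_3,t_5,t_1$, respectively. Let $u_z=u_{z'}=(\zeta,-1)$ with $\zeta>0$, and put $\omega=(t_q-t_r)/(1+\zeta t_r)>0$. Direct substitution gives
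\begin{align}
u_p&=b_1u_q+(1+b_1)u_{v_4},& b_1&=\frac{t_4-t_p}{t_q-t_4},\\
u_r&=b_2u_p+(1+b_2)u_{v_2},& b_2&=\frac{t_2-t_r}{t_p-t_2},\\
u_q&=b_3u_r+\omega u_z,& b_3&=1+\omega\zeta.
\end{align}
All these coefficients are positive. As $(t_p,t_q,t_r,\zeta)\to(t_3,t_5,t_1,0)$, the product $b_1b_2b_3$ tends to $Q(t_1,\ldots,t_5)<1$. Fix parameters for which the product is less than one, and complete the comparators by Lemma~\ref{lem:comp}. This creates no other cycle.
\end{IEEEproof}

Exchanging the roles of $\alpha$ and $\beta$ replaces $(g,h)$ by $(-g,h-g)$. It replaces each slope $t$ by $1-t$ and maps standard vectors to standard vectors. Moreover, $Q(1-t_5,\ldots,1-t_1)=1/Q(t_1,\ldots,t_5)$. We thus obtain a {\em mirrored triangle}, on five free agents whose opinions in order of increasing slope are $\beta,\beta,\alpha,\alpha,\beta$. Lemma~\ref{lem:triangle} holds for it with $Q>1$ in place of~(\ref{eq:Q}).

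\subsection{Encoding Systems of Inequalities}
A {\em ratio system} has finitely many real variables and two kinds of constraints. An {\em order constraint} has the form $y<y'$. A {\em product constraint} has the form $Q(y_1,\ldots,y_5)<1$ or $Q(y_1,\ldots,y_5)>1$, and comes with the order constraints $y_1<\cdots<y_5$. The {\em size} of the system is its number of variables plus constraints. Increasing affine maps preserve solutions, so a solvable system has a solution with all values in $(0,1)$.

\begin{lemma}
\label{lem:encode}
From a ratio system of size $N$ one can construct in polynomial time a graph and a pattern, of the restricted form in Theorem~\ref{th:junction}, with $O(N)$ receivers and links. The pattern is realizable if, and only if, the system is solvable. A realization with rate $\rho$ gives a solution in $(0,1)$ in which every order constraint has slack at least $\rho/\Lambda$.
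\end{lemma}
\begin{IEEEproof}
Represent each variable by the slope of a free $\alpha$-agent. Attach a type I comparator between this agent and a new free $\beta$-agent, which confines the slope to $(0,1)$.

Either order between the slopes of a free $\alpha$-agent and a free $\beta$-agent can be imposed by one comparator. For two agents with the same opinion, introduce a free agent with the other opinion and require its slope to lie between theirs. One of the two comparators used is of type I, which gives the stated slack.

For $Q(y_1,\ldots,y_5)<1$, introduce free $\beta$-agents with slopes $t_2,t_3$ and impose $y_2<t_2<t_3<y_3$. Attach a triangle to the agents with slopes $y_1,t_2,t_3,y_4,y_5$. In a realization, monotonicity and Lemma~\ref{lem:triangle} give
\begin{equation}
Q(y_1,\ldots,y_5)<Q(y_1,t_2,t_3,y_4,y_5)<1.
\end{equation}
For $Q(y_1,\ldots,y_5)>1$, introduce free $\beta$-agents with slopes $t_1,t_2,t_5$, and impose $y_1<t_1<t_2<y_2$ and $y_5<t_5$. Attach a mirrored triangle to the agents with slopes $t_1,t_2,y_3,y_4,t_5$. Then
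\begin{equation}
Q(y_1,\ldots,y_5)>Q(t_1,t_2,y_3,y_4,t_5)>1.
\end{equation}
Finally, join all free agents in a path, so that the receivers form one connected sub-network. This affects none of the deductions above, which used averaging only at bound agents. Every realization therefore gives a solution as claimed.

Conversely, take a solution in $(0,1)$ and use standard vectors for the free $\alpha$- and $\beta$-agents. In each product constraint, choose $t_j$ close enough to $y_j$ to preserve the strict inequality. Choose the other auxiliary slopes in their required intervals. Lemmas~\ref{lem:comp} and~\ref{lem:triangle} supply the remaining vectors and coefficients. Among the bound agents, the only cycles of positive coefficients are disjoint cycles of length three, each with product less than one. The spectral radius is therefore less than one, and Lemma~\ref{lem:lift} applies.
\end{IEEEproof}

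A ratio system can also express, with constant additional size, the inequality
\begin{equation}
\sigma(y_1,y_2,y_3)<\sigma(y_1',y_2',y_3')
\label{eq:ratio}
\end{equation}
for any two increasing triples, which may share variables. Introduce new variables with $y_3<y_4<y_5<y_6<y_7$ and $y_3'<y_4'<y_5$, and require
\begin{equation}
\sigma(y_1,y_2,y_3)<\frac1{\sigma(y_3,y_4,y_5)}<\sigma(y_5,y_6,y_7)<\frac1{\sigma(y_3',y_4',y_5)}<\sigma(y_1',y_2',y_3').
\label{eq:chain}
\end{equation}
Each of these four inequalities is a product constraint, and together they imply~(\ref{eq:ratio}). Conversely, $\sigma$ takes every positive value as its middle argument varies. So whenever (\ref{eq:ratio}) holds, we may fix $y_7>y_5>\max\{y_3,y_3'\}$ and choose $y_4,y_6,y_4'$ to satisfy~(\ref{eq:chain}).

\subsection{Proof of Part $i)$}
We use the $\ER$-completeness of {\em simple stretchability}~\cite{Mnev,Shor}; see~\cite[Sec.~4]{Matousek}. This problem asks whether there are $m$ lines in the plane, numbered by slope and with no three concurrent, such that each line meets the others in a prescribed order.

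Write the slopes as $X_1<\cdots<X_m$ and the intercepts as $Y_1,\ldots,Y_m$. For $i<j<k$, the order in which any one of these three lines meets the other two determines, and is determined by, the sign of
\begin{equation}
(X_j-X_i)(Y_k-Y_j)-(X_k-X_j)(Y_j-Y_i).
\label{eq:det}
\end{equation}
It is therefore $\ER$-hard to decide whether prescribed nonzero signs of the quantities~(\ref{eq:det}) can be attained with $X_1<\cdots<X_m$.

Adding a common large multiple of $X_j$ to each $Y_j$ leaves~(\ref{eq:det}) unchanged, so we may also require $Y_1<\cdots<Y_m$. The sign of~(\ref{eq:det}) is then the sign of $\sigma(X_i,X_j,X_k)-\sigma(Y_i,Y_j,Y_k)$. By~(\ref{eq:chain}), the problem becomes a ratio system of size $O(m^3)$, and Lemma~\ref{lem:encode} proves hardness. The construction uses only $S$ and the labels $\alpha,\beta,\gamma$, so $D$ need not be rational.

If $D$ is rational, then admissibility, Eq.~(\ref{eq:harm}), and positivity of the margins form a polynomial-size system of polynomial equations and inequalities with rational coefficients. The problem thus belongs to $\ER$.

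\subsection{Proof of Part $ii)$}
Take variables $y_*<y_m<\cdots<y_1<y_0<y'<y''$ and impose
\begin{gather}
Q(y_*,y_1,y_0,y',y'')<1,\qquad \sigma(y_*,y_1,y_0)<\sigma(y_0,y',y''),\label{eq:start}\\
\sigma(y_*,y_{j+1},y_j)<\sigma(y_*,y_j,y_0),\qquad j=1,\ldots,m-1.\label{eq:square}
\end{gather}
By~(\ref{eq:chain}), this is expressed by a ratio system of size $O(m)$.

Put $\eta_j=(y_j-y_*)/(y_0-y_*)$. Condition~(\ref{eq:start}) implies $\sigma(y_*,y_1,y_0)<1$, that is, $\eta_1<1/2$. Condition~(\ref{eq:square}) is equivalent to $\eta_{j+1}<\eta_j^2$. The system is solvable: take $\eta_j=3^{-3^j}$ for $j\geq1$, and let $y'$ be the midpoint of $y_0$ and $y''$.

The pattern given by Lemma~\ref{lem:encode} is therefore realizable, and every realization satisfies
\begin{equation}
\rho/\Lambda\leq y_m-y_*\leq\eta_m<2^{-2^{m-1}}.
\end{equation}
The graph has $O(m)$ receivers and links. For large $n$, take $m$ to be the integer part of a sufficiently small constant multiple of $n$, and extend the path of free agents until there are exactly $n$ receivers. This proves~(\ref{eq:slow}).~\hfill$\blacksquare$

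\begin{thebibliography}{99}

\bibitem{YingSayed}
B.~Ying and A.~H. Sayed, ``Information exchange and learning dynamics over weakly connected adaptive networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~3, pp. 1396--1414, 2016.

\bibitem{Salami}
H.~Salami, B.~Ying, and A.~H. Sayed, ``Social learning over weakly connected graphs,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~3, no.~2, pp. 222--238, 2017.

\bibitem{MBSS}
V.~Matta, V.~Bordignon, A.~Santos, and A.~H. Sayed, ``Interplay between topology and social learning over weak graphs,'' arXiv:1910.13905, 2019.

\bibitem{Nedic}
A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~11, pp. 5538--5553, 2017.

\bibitem{Lalitha}
A.~Lalitha, T.~Javidi, and A.~D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, pp. 6161--6179, 2018.

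\bibitem{Wai}
H.-T. Wai, A.~Scaglione, and A.~Leshem, ``Active sensing of social networks,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~2, no.~3, 2016.

\bibitem{Shumovskaia}
V.~Shumovskaia, M.~Kayaalp, M.~Cemri, and A.~H. Sayed, ``Discovering influencers in opinion formation over social graphs,'' arXiv:2211.13292, 2022.

\bibitem{Chistikov}
D.~Chistikov, L.~Estrada, M.~Paterson, and P.~Turrini, ``On the limits of PAC learning of networks from opinion dynamics,'' arXiv:2605.15033, 2026.

\bibitem{SalamiControl}
H.~Salami, B.~Ying, and A.~H. Sayed, ``Belief control strategies for interactions over weakly-connected graphs,'' arXiv:1801.05479, 2018.

\bibitem{Zhu}
X.~Zhu, Z.~Ghahramani, and J.~Lafferty, ``Semi-supervised learning using Gaussian fields and harmonic functions,'' in \emph{Proc. ICML}, 2003.

\bibitem{Grady}
L.~Grady, ``Random walks for image segmentation,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~28, no.~11, pp. 1768--1783, 2006.

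\bibitem{ChengZhang}
M.-M. Cheng and G.-X. Zhang, ``Connectedness of random walk segmentation,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~33, no.~1, 2011.

\bibitem{AbramsKenyon}
A.~Abrams and R.~Kenyon, ``Fixed-energy harmonic functions,'' \emph{Discrete Analysis}, 2017, arXiv:1505.05785.

\bibitem{LLW}
N.~Linial, L.~Lov\'asz, and A.~Wigderson, ``Rubber bands, convex embeddings and graph connectivity,'' \emph{Combinatorica}, vol.~8, pp. 91--102, 1988.

\bibitem{CheriyanReif}
J.~Cheriyan and J.~H. Reif, ``Directed $s$-$t$ numberings, rubber bands, and testing digraph $k$-vertex connectivity,'' \emph{Combinatorica}, vol.~14, pp. 435--451, 1994.

\bibitem{Mnev}
N.~E. Mn\"ev, ``The universality theorems on the classification problem of configuration varieties and convex polytopes varieties,'' in \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math., vol.~1346. Springer, 1988, pp. 527--543.

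\bibitem{Shor}
P.~W. Shor, ``Stretchability of pseudolines is NP-hard,'' in \emph{Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift}. AMS, 1991, pp. 531--554.

\bibitem{Matousek}
J.~Matou\v{s}ek, ``Intersection graphs of segments and $\exists\mathbb{R}$,'' arXiv:1406.2636, 2014.

\bibitem{GPS}
J.~E. Goodman, R.~Pollack, and B.~Sturmfels, ``The intrinsic spread of a configuration in $\mathbb{R}^d$,'' \emph{J. Amer. Math. Soc.}, vol.~3, pp. 639--651, 1990.

\end{thebibliography}
\end{document}
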